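# Finite Width Lets Graph Transformers Escape the Oversmoothing of Their Gaussian Process Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process (GP) limits have been proposed as a way to decide whether graph transformers oversmooth. We show that for softmax attention the limit can give the wrong answer. We study randomly initialised networks with multi-head softmax attention, structural biases and leaky ReLU activations. Their GP limit oversmooths on every connected graph. At finite width, the outcome for almost every bias is governed by the sign of one Lyapunov exponent. When it is positive, almost surely neither oversmoothing nor rank collapse occurs, from any nonconstant input. We prove that it is positive at every width on all sufficiently large periodic graphs, provided that some head drifts at a different speed from the average of the heads. Two heads suffice, and the condition can hold for the shortest-path bias of Graphormer. On a cycle of length $N$ we find a sharp critical width $(c+o(1))N^2$, with $c$ explicit. Attention alone can therefore prevent oversmoothing, through a mechanism that vanishes at infinite width.

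## 1 Introduction

Deep message-passing networks tend to *oversmooth*: all nodes end up with the same representation (Oono and Suzuki, 2020). At random initialisation this is known for ReLU networks (DeZoort and Hanin, 2023), with exact rates for linear ones (Chen et al., 2025). The theory of attention has mostly reached the same verdict. Dong et al. (2021) and Wu et al. (2023) prove collapse under bounds on the weights, and the latter treat one head as representative of many. Roth and Liebig (2023) obtain a scale-free statement for one head. They show that sums of several aggregations can avoid collapse, but they use chosen weights and aggregations with different dominant eigenvectors. Softmax heads all have the same dominant eigenvector, the constant one.

Ayday et al. (2026) ask whether graph transformers remove oversmoothing or only postpone it. Building on Hron et al. (2020), they derive GP limits and show that these can retain community structure. Their positive results replace softmax by the identity, re-inject positional encodings, or use a learned spectral filter. Two questions remain. *Can softmax attention prevent oversmoothing by itself? Does the GP limit tell us when it does?*

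Recent work on random transformers without structural biases does not settle these questions. Fedorov et al. (2026) show that two tokens can become antipodal, but collapse retains positive probability. Scardala et al. (2026) characterise local clustering in a continuous-depth model by a Lyapunov exponent. Attention contributes a nonpositive term to their exponent, and separation comes from the feed-forward block. The non-oversmoothing phase of Epping et al. (2024) likewise comes from an expansive nonlinearity.

**Contributions and significance.** The answer to the first question is yes, and the answer to the second is no.

*A criterion at finite width.* The softmax GP limit always oversmooths (Theorem 1). For the nonlinear network of width $d$, an exponent $\Lambda_d$ separates almost sure oversmoothing from almost sure persistence (Theorem 2). This exponent is never below its GP value (Theorem 3). It is positive for an open set of biases on every connected graph with at least three nodes (Corollary 4).

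*Escape at every width.* Fix the width and a periodic bias. If some head drifts differently from the average head, then $\Lambda_d>0$ once the graph is large (Theorem 5). The attention need not be sharp, and the heads may differ arbitrarily little. This covers relative-position biases and, on suitable graphs, shortest-path biases (Corollary 6).

*A sharp critical width.* On cycles we locate the transition, including its constant (Theorem 7).

## 2 Preliminaries

**Notation.** $\|\cdot\|$ is the Euclidean or Frobenius norm, $s_2(X)$ is the second singular value, and $\Pi=I-\mathbf 1\mathbf 1^\top/n$. For a stochastic matrix $P$, let $\tilde P=\Pi P=\Pi P\Pi$, viewed as an operator on $\mathbf 1^\perp$. The positive constants $c,C$ may change from line to line.

**Graph Data.** The graph is undirected and connected, with $n\ge2$ nodes. Node $a$ attends to the set $\mathcal N_a$ of nodes within distance $R$, including itself. Here $1\le R\le\infty$, so global attention is allowed. For features $X\in\mathbb R^{n\times d}$, put
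$$\mu(X)=\|\Pi X\|/\|X\|,\qquad \mu(0)=0 .$$
*Oversmoothing* means $\mu(X^\ell)\to0$. For nonzero features this is the criterion of Ayday et al. (2026): the Gram matrix, divided by its mean diagonal entry, tends to $\mathbf 1\mathbf 1^\top$.

**Graph Transformer.** Fix a width $d\ge2$, a number of heads $H$, a score scale $\beta\ge0$, and the activation $\sigma(x)=\max(x,\alpha x)$ with $0<\alpha<1$. Head $h$ has real structural biases $b^h_{ai}$, $i\in\mathcal N_a$. They are shared across layers, as in Graphormer (Ying et al., 2021). From an input with $\|X^0\|=1$, layer $\ell$ computes
$$E^{\ell,h}=\beta X^{\ell-1}W^{Q,\ell h}\big(X^{\ell-1}W^{K,\ell h}\big)^\top,\qquad S^{\ell,h}_{ai}=\frac{\mathbb 1_{i\in\mathcal N_a}\exp(E^{\ell,h}_{ai}+b^h_{ai})}{\sum_{j\in\mathcal N_a}\exp(E^{\ell,h}_{aj}+b^h_{aj})},$$
$$G^\ell=\frac1{\sqrt H}\sum_{h=1}^H S^{\ell,h}X^{\ell-1}W^{\ell,h},\qquad X^\ell=\frac{\sigma(G^\ell)}{\|\sigma(G^\ell)\|},\tag{1}$$
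with $0/0=0$. All weight matrices are $d\times d$ with independent standard Gaussian entries. We write $P_h$ for the attention matrix of head $h$ when $E=0$, and $\bar P=H^{-1}\sum_hP_h$. Appendix A comments on these choices.

**Gaussian Process Limit.** Replicate each head infinitely often and let the width grow, keeping the scores of order one. The recursion of Ayday et al. (2026), written for (1), is
$$\Sigma^{(\ell)}=\frac1H\sum_h\mathbb E\big[S^hK^{(\ell-1)}S^{h\top}\big],\qquad K^{(\ell)}=\frac{2}{1+\alpha^2}\,\mathbb E_{g\sim N(0,\Sigma^{(\ell)})}\big[\sigma(g)\sigma(g)^\top\big].\tag{2}$$
Here $S^h$ is the masked softmax of $E+b^h$. The scores $E$ are centred Gaussian, and $\operatorname{Cov}(E_{ai},E_{bj})$ is a fixed multiple of $\hat K_{ab}\hat K_{ij}$, where $\hat K=K^{(\ell-1)}/\operatorname{tr}K^{(\ell-1)}$. We take (2) as the definition of the GP model.

## 3 Infinite-Depth Limits of Graph Transformers

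Two exponents govern the behaviour at large depth.

- **GP exponent.** Let $\varrho$ be the spectral radius of the map $\Phi(K)=H^{-1}\sum_h\tilde P_hK\tilde P_h^\top$ on symmetric matrices. Put $\Lambda_{\rm GP}=\frac12\log\varrho$.
- **Finite-width exponent.** Let $D,D^1,D^2,\dots$ be diagonal $d\times d$ matrices with independent entries, uniform on $\{1,\alpha\}$ and independent of the weights. For matrices $Y$ with columns in $\mathbf 1^\perp$, let $\mathcal A_\ell Y=H^{-1/2}\sum_h\tilde P_hYW^{\ell,h}D^\ell$. With $g$ a standard Gaussian row vector, put
$$\gamma_0=\mathbb E\log\|gD\|,\qquad \Lambda_d=\lim_{L\to\infty}\frac1L\,\mathbb E\log\|\mathcal A_L\cdots\mathcal A_1\|_{\rm op}-\gamma_0 .$$

The limit exists in $[-\infty,\infty)$ by subadditivity. It compares the growth of differences between nodes with the growth of their common part. Neither exponent depends on $\beta$. The proofs for this section are in Appendix B.

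**Theorem 1 (The GP limit always oversmooths).** *For every graph and every bias, $\Lambda_{\rm GP}<0$. For every score variance and every $K^{(0)}\succeq0$, either $K^{(1)}=0$ or $K^{(\ell)}$ converges exponentially fast to a positive multiple of $\mathbf 1\mathbf 1^\top$.*

Call a bias *generic* if $P_1$ is invertible and, for some $t$, the products of $t$ matrices $\tilde P_h$ span all operators on $\mathbf 1^\perp$. When $H\ge2$, Lebesgue almost every bias is generic (Lemma 12).

**Theorem 2 (Dichotomy at finite width).** *For every $\beta\ge0$, the network (1) satisfies the following.*

*(I) If $\Lambda_d<0$, then for every input, almost surely $\limsup_\ell \ell^{-1}\log\mu(X^\ell)\le\Lambda_d$.*

*(II) If $\Lambda_d>0$ and the bias is generic, there are $c,C>0$ such that, for every input with $\mu(X^0)>0$ and every $\varepsilon\in(0,1)$, almost surely*
$$\limsup_{L\to\infty}\frac{\#\{\ell\le L:\mu(X^\ell)\le\varepsilon\}}{L}\le\frac{C}{\log(1/\varepsilon)},\qquad \liminf_{L\to\infty}\frac1L\sum_{\ell\le L}s_2(X^\ell)\ge c .$$

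The first bound in (II) excludes oversmoothing. The second also excludes collapse to rank one.

**Theorem 3 (Comparison with the GP limit).**

*(I) We have $\Lambda_{\rm GP}\le\Lambda_d\le\Lambda_{\rm GP}+C/d$, where $C$ depends only on $\alpha$.*

*(II) If $H=1$, or if the $\tilde P_h$ are simultaneously diagonalisable over $\mathbb R$, then $\Lambda_d=\Lambda_{\rm GP}$.*

*(III) $\Lambda_d$ is continuous in the stochastic matrices $(P_1,\dots,P_H)$ wherever $P_1$ is invertible.*

We say that the network *avoids oversmoothing near $b$* if the conclusion of Theorem 2(II) holds, for every $\beta$, at almost every bias in some neighbourhood of $b$. By Theorem 3(III), this is the case whenever $\Lambda_d(b)>0$ and $P_1$ is invertible.

**Corollary 4.** *For every connected graph with $n\ge3$, every $H\ge2$ and every $d\ge2$, there is a bias near which the network avoids oversmoothing.*

### 3.1 Remarks on the exponents

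**Attention without structural bias.** If $b=0$, all $P_h$ equal one reversible matrix. Theorems 1–3 then give oversmoothing at every width and score scale, with any number of heads. The same holds for shortest-path biases on distance-regular graphs, whose distance matrices are symmetric and commute.

**Symmetric biases.** The words "almost every" cannot be dropped. On an even cycle with a shift-invariant bias, an input of period two keeps that period. It evolves as on a two-node graph, and so it oversmooths. Generic edge-specific offsets, however small, remove such exceptional inputs.

> Escaping oversmoothing requires finite width, several heads and a structural bias. Removing any one of the three restores it.

## 4 Analysis of Graph Transformers on Periodic Graphs

The bias in Corollary 4 depends on the width. We now fix the bias and let the graph grow. The proofs are in Appendix C.

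Take a connected, locally finite graph on $\{1,\dots,r\}\times\mathbb Z$ and let $R<\infty$. Assume that the edges and biases are invariant under shifts of the second coordinate. Let $\mathcal G_N$ be the graph obtained by reducing that coordinate modulo $N$. The *drift* of a shift-invariant transition matrix $P$ is the asymptotic velocity of its random walk,
$$v(P)=\sum_{a,a',j}\pi_a\,P\big((a,0),(a',j)\big)\,j ,$$
where $\pi$ is the stationary law of the first coordinate.

**Theorem 5 (Escape at every width).** *Suppose that $v(P_h)\ne v(\bar P)$ for some head $h$. Then for every $d\ge2$ there is $c>0$ such that $\Lambda_d\ge c/N$ on $\mathcal G_N$ for all sufficiently large $N$.*

The mechanism is simplest on a cycle. Each layer multiplies the constant mode by a real Gaussian matrix. The heads shift a wave of frequency $k$ by different phases, so the wave is multiplied by a slightly complex Gaussian matrix. A complex multiplier is less likely to be small, which raises the logarithmic growth rate by an amount of order $|k|$. Averaging over neighbours costs only $O(k^2)$, so long waves outgrow the constants. The GP kernel records second moments and sees only the cost. The non-analytic gain is reminiscent of the singularities found by Derrida and Hilhorst (1983).

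**Shortest-path biases.** A Graphormer head with $b^h_{ai}=b^h(\operatorname{dist}(a,i))$ is reversible and has zero drift. Yet the average of such heads can drift, as in Parrondo's paradox, where a mixture of fair games is biased.

**Corollary 6.** *Let $\mathcal G_N$ be a cycle of length $3N$ whose successive nodes carry $0,1,2,0,1,2,\dots$ leaves. Let $2\le R<\infty$ and $H\ge2$. For almost every table of shortest-path biases and every $d\ge2$, the network avoids oversmoothing near that table for all sufficiently large $N$.*

In particular, this holds almost surely for a table drawn from a Gaussian prior.

**Relative-position biases.** On the cycle $\mathbb Z_N$, let $b^h_{ai}=b^h(i-a)$. Head $h$ is a random walk whose step has mean $v_h$ and variance $w_h$. Define the variances between and within heads, and an activation constant, by
$$V_{\rm b}=\frac1H\sum_h\big(v_h-v(\bar P)\big)^2,\qquad V_{\rm w}=\frac1H\sum_hw_h,\qquad \kappa=\frac{2(1+\alpha^4)}{(1+\alpha^2)^2}.$$
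The function
$$\Theta(u)=ue^{u^2/2}\int_u^\infty e^{-x^2/2}\,dx=\int_0^\infty e^{-x-x^2/(2u^2)}\,dx$$
increases strictly from $0$ to $1$ on $(0,\infty)$.

**Theorem 7 (Sharp critical width).** *Suppose that $V_{\rm b}>0$, and define $u_*$ and $d_c$ by*
$$\Theta(u_*)=\frac{2V_{\rm b}}{2V_{\rm b}+V_{\rm w}},\qquad d_c=\frac{\kappa\,u_*^2}{16\pi^2V_{\rm b}}\,N^2 .$$
*For every $\varepsilon\in(0,1)$ and all sufficiently large $N$, we have $\Lambda_d>0$ for all $2\le d\le(1-\varepsilon)d_c$, and $\Lambda_d<0$ for all $d\ge(1+\varepsilon)d_c$.*

For almost every table, $V_{\rm b}>0$ and $P_1$ is invertible for all $N$, so $d_c$ is the threshold for the network itself. As an example, take two heads with weights $(0.8,0.1,0.1)$ and $(0.1,0.1,0.8)$ on the offsets $-1,0,1$, and let $\alpha=0.01$. Then $u_*\approx1.18$ and $d_c\approx0.036N^2$.

*Table 1: Does the model oversmooth as $\ell\to\infty$? "No" is meant in the sense defined after Theorem 3.*

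| Attention | Graph | GP limit | Width $d$ |
|---|---|---|---|
| One head, or no bias | Any | Yes | Yes |
| $H\ge2$, suitable edge biases | Any with $n\ge3$ | Yes | No |
| $H\ge2$, shortest-path bias | Large ring with leaves | Yes | No |
| $H\ge2$, relative-position bias | Large cycle | Yes | No below $d_c$, yes above |

> **Summary of Oversmoothing Behaviour.** For a fixed graph and bias, every sufficiently wide network oversmooths. For a fixed width, heads with different drifts prevent oversmoothing on every sufficiently large periodic graph. The limits of large width and large graph do not commute.

## 5 Discussions

The results concern initialisation. They make no claim about training or accuracy, and the constant $c$ in Theorem 2(II) may be small. By Theorem 3(I), the rate of escape is at most of order $1/d$, so the effect belongs to networks whose depth is at least comparable to their width. The case $\Lambda_d=0$ is not treated.

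The model has no residual connections and no per-node normalisation. The second restriction matters. With identity activation and rows normalised separately, the linearised layer loses one feature direction. Jensen's inequality then bounds its exponent by $\Lambda_{\rm GP}+\frac12(\log(d-1)-\mathbb E\log\chi_d^2)$, which is negative. The escape should therefore not be expected in that architecture.

**Broader Perspective.** For the networks studied here, the GP limit is the most pessimistic case, and its verdict is reliable once $d\,|\Lambda_{\rm GP}|$ is large. On slowly mixing graphs this is a demanding condition. A natural next step is to replace periodicity by a geometric condition that covers meshes and random geometric graphs.

## A Design Choices

**Multi-head aggregation.** Layer (1) averages the heads, as in Veličković et al. (2018) and Wu et al. (2023). Compared with Ayday et al. (2026), the value and output projections of each head are merged into one Gaussian matrix. This leaves the form of the kernel recursion unchanged.

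**Scaling.** Since $\sigma$ is positively homogeneous, the division in (1) only fixes the scale at which the scores are computed. Nothing is centred and no positional features are re-injected. Constant features therefore stay constant.

**Activation.** We take $\alpha>0$ because a ReLU network of finite width can output zero at any layer.

## B Proofs of Theorems 1, 2, 3

**Proof technique.** Given the past and the attention matrices, the columns of $G^\ell$ are independent centred Gaussians with covariance
$$\Sigma=H^{-1}\sum_hS^{\ell,h}X^{\ell-1}\big(S^{\ell,h}X^{\ell-1}\big)^\top .$$
We use this to control one layer uniformly and to identify the linearisation at constant features. The passage to the nonlinear network follows the pattern of stochastic persistence theory (Benaïm and Schreiber, 2019). Auxiliary results are collected in B.4.

### B.1 Proof of Theorem 1

The attention step in (2) is $\Sigma_{ab}=\sum_{i,j}C_{ai,bj}K_{ij}$, where $C_{ai,bj}=H^{-1}\sum_h\mathbb E[S^h_{ai}S^h_{bj}]$. This is a Markov operator on pairs of nodes. The scores have bounded variance, so $C_{ai,bj}\ge\eta>0$ for $i\in\mathcal N_a$ and $j\in\mathcal N_b$, uniformly in $\ell$. A product of $n$ such operators has all entries at least $\eta^n$.

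Writing $\sigma(x)=\frac{1+\alpha}2x+\frac{1-\alpha}2|x|$ gives
$$K^{(\ell)}=\theta\Sigma^{(\ell)}+(1-\theta)\,\mathbb E\big[|g||g|^\top\big]\quad\text{for a fixed }\theta\in(0,1).$$
Thus $K^{(\ell)}\ge\Sigma^{(\ell)}$ entrywise, with equality on the diagonal. The largest entry of a positive semidefinite matrix is on its diagonal. Hence the largest entry of $K^{(\ell)}$ is nonincreasing and the smallest is nondecreasing. Their difference contracts by a factor $1-\eta^n$ every $n$ layers.

To see that the limit is positive, let $\mathcal C$ be the composition of the attention steps $2,\dots,\ell$. Then $K^{(\ell)}\ge\mathcal CK^{(1)}$ entrywise, and $\mathcal C\Sigma^{(1)}\succeq0$. For $\ell>n$ this gives $K^{(\ell)}_{aa}\ge(1-\theta)\eta^n\max_i\Sigma^{(1)}_{ii}$, which is positive unless $K^{(1)}=0$.

The same contraction, with $S^h=P_h$ and no activation, shows that $\Phi^\ell\to0$. Hence $\varrho<1$. ∎

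### B.2 Proof of Theorem 2

**Lemma 8 (One layer).** *Let $\vartheta=\mu(X^1)/\mu(X^0)$. Uniformly over inputs with $\mu(X^0)>0$, we have $\mathbb E\vartheta^{1/2}\le C$. If $P_1$ is invertible, then also $\mathbb E(\log\vartheta)^2\le C$.*

*Proof.* The quantity $\|\Pi G\|^2$ is proportional to the sum of squared differences between rows, and $\sigma$ is bi-Lipschitz. So $\alpha\mu(G^1)\le\mu(X^1)\le\mu(G^1)/\alpha$. Given the attention matrices, either $\Sigma=0$ and $\vartheta=0$, or
$$\mu(G^1)^2=\frac{\operatorname{tr}(\Pi\Sigma)}{\operatorname{tr}\Sigma}\cdot\frac{\zeta'}{\zeta},$$
where $\zeta,\zeta'$ are convex combinations of $\chi_d^2$ variables. Since $d\ge2$, their moments of order $\pm\frac12$ are uniformly bounded.

Write $\mu=\mu(X^0)$. A stochastic matrix $S$ has operator norm at most $\sqrt n$, so $\|\Pi SX^0\|\le\sqrt n\,\mu$ and $\|SX^0\|\ge\sqrt{1-\mu^2}-\sqrt n\,\mu$. The ratio of traces is also at most $1$. It is therefore at most $C\mu^2$, and Cauchy–Schwarz gives the first claim.

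Since $\det\tilde S=\det S$, the ratio of traces is at least $c\mu^2(\det S^{1,1})^2$. It remains to bound the second moment of $\log^-|\det S^{1,1}|$. Let $E=E^{1,1}$ and
$$f(t)=\det\big(\mathbb 1_{i\in\mathcal N_a}e^{b^1_{ai}+tE_{ai}}\big).$$
Then $\log|\det S^{1,1}|\ge\log|f(1)|-C(1+\|E\|)$, and $f(0)$ is a nonzero constant.

We use the Turán–Nazarov inequality (Nazarov, 1993). If $f$ is a sum of at most $m$ terms $c_je^{\omega_jt}$, and $J$ is a measurable subset of an interval $I$, then
$$\sup_I|f|\le e^{|I|\max_j|\operatorname{Re}\omega_j|}\,(C|I|/|J|)^{m-1}\sup_J|f| .$$
Here $m=n!$ and $|\omega_j|\le n\|E\|$. So the set of $t\in[0,2]$ with $|f(t)|\le|f(0)|e^{-2n\|E\|-u}$ has measure at most $Ce^{-cu}$. This gives $\int_1^2(\log^-|f(t)|)^2dt\le C(1+\|E\|^2)$.

Replacing $W^Q$ by $tW^Q$ replaces $E$ by $tE$. For $t\in[1,2]$, the density of $W^Q$ is at most $2^{d^2}$ times that of $tW^Q$. Hence $\mathbb E(\log^-|f(1)|)^2\le C$. ∎

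**Lemma 9 (Linearisation).** *Fix $T$, and let $X_j$ be inputs with $0<\mu(X_j)\to0$, all run with the same weights. Along a subsequence, $\mu(X_j^T)/\mu(X_j)\to\|Y_T\|e^{-\xi}$ almost surely. Here $\|Y_T\|$ has the law of $\|\mathcal A_T\cdots\mathcal A_1Y_0\|$ for some unit $Y_0$, and $\xi$ is a sum of $T$ independent copies of $\log\|gD\|$.*

*Proof.* Pass to a subsequence with $X_j\to\mathbf 1x_0$ and $\Pi X_j/\mu(X_j)\to Y_0$, where $x_0$ is a row vector. By homogeneity we may omit the rescaling outside the scores.

At a constant input all content scores are equal. So $S^{1,h}\to P_h$ and $G^1\to\mathbf 1u$, where $u=H^{-1/2}x_0\sum_hW^{1,h}$. Almost surely no entry of $u$ vanishes, and then eventually $\sigma(G^1)=G^1\hat D$ with $\hat D=\operatorname{diag}\sigma'(u)$. Since $\Pi S=\Pi S\Pi$, we obtain $X_j^1\to\mathbf 1x_1$ and $\Pi X^1_j/\mu(X_j)\to Y_1$, where
$$x_1=\sigma(u),\qquad Y_1=H^{-1/2}\sum_h\tilde P_hY_0W^{1,h}\hat D .$$
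Iterating gives the limit $\|Y_T\|\,\|x_0\|/\|x_T\|$. Given the past, each ratio $\|x_{\ell+1}\|/\|x_\ell\|$ has the law of $\|gD\|$.

We replace $\hat D$ by an independent $D$ using sign symmetry, as in Hanin and Nica (2020). Let $y_i$ be the columns of $Y_1\hat D^{-1}$. The pairs $(u_i,y_i)$ are independent centred Gaussians, so $y_iy_i^\top$ is independent of the sign of $u_i$. Thus $Y_1Y_1^\top=\sum_i\hat D_{ii}^2y_iy_i^\top$ has the same law as with an independent $D$. That law depends only on $Y_0Y_0^\top$, so the argument iterates. ∎

*Proof of (I).* Fix $\lambda\in(\Lambda_d,0)$, and choose $T$ with $\mathbb E\log\|\mathcal A_T\cdots\mathcal A_1\|_{\rm op}<T(\gamma_0+\lambda)$. For small $p\in(0,\frac12)$, Cauchy–Schwarz gives
$$\mathbb E\big(\|Y_T\|e^{-\xi}\big)^p\le\big(\mathbb E\|\mathcal A_T\cdots\mathcal A_1\|_{\rm op}^{2p}\;\mathbb Ee^{-2p\xi}\big)^{1/2}<e^{pT\lambda}.$$
Lemma 8 supplies uniform integrability. By Lemma 9, there is then $\delta>0$ such that $\mathbb E\mu(X^T)^p\le e^{pT\lambda}\mu(X^0)^p$ whenever $\mu(X^0)\le\delta$.

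So $e^{-pjT\lambda}\mu(X^{jT})^p$, stopped when $\mu(X^{jT})>\delta$, is a nonnegative supermartingale. If $\mu(X^0)\le\delta':=2^{-1/p}\delta$, then with probability at least $\frac12$ it is never stopped and stays bounded. On that event the claimed rate holds with $\lambda$ in place of $\Lambda_d$. The intermediate layers are covered by Lemma 8 and Borel–Cantelli.

By repeated trials, it now suffices to reach $\{\mu\le\delta'\}$ in bounded time, with probability bounded below uniformly in the input. Let $\mathcal K$ be the compact set of normalised matrices with columns $\sigma(y),\sigma(-y),0,\dots,0$, where $\|y\|=1$.

Start in $\mathcal K$, set the query matrices to zero, and use only the first head. Since $\sigma(y)+\sigma(-y)=(1-\alpha)|y|$, fixed value matrices produce a single nonzero column proportional to $P_1^t|y|$ after $t$ layers. As $P_1$ is primitive, this has $\mu<\delta'/2$ for large $t$, uniformly in $y$. By continuity, $\mu<\delta'$ on a neighbourhood of $\mathcal K$ and of these weights.

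For an arbitrary input, write $G^1=\Sigma^{1/2}Z$ with $Z$ standard Gaussian. If $\Sigma=0$, we are done. Otherwise let $y$ be a top unit eigenvector of $\Sigma$. If $Z$ is within a small fixed distance of $(y,-y,0,\dots,0)$, then $X^1$ lies in the neighbourhood of $\mathcal K$. This event has a positive probability that does not depend on $y$. Finally let $\lambda\downarrow\Lambda_d$. ∎

*Proof of (II).* For a generic bias, the operators $\mathcal A_1$ have no common nontrivial invariant subspace. Lemma 11(I) gives $T$ such that $\mathbb E\log\|\mathcal A_T\cdots\mathcal A_1Y\|\ge T\gamma_0+2$ for all unit $Y$.

Put $z_j=\log\mu(X^{jT})$. By Lemmas 8 and 9, its increments have bounded conditional second moments, and conditional mean at least $1$ whenever $z_j\le-m_0$, for some $m_0>0$.

For $m\ge m_0$, let $f$ vanish on $[-m,\infty)$, with $f'=1$ on $(-\infty,-2m]$ and $f'$ affine in between. Taylor's formula gives
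$$\mathbb E\big[f(z_{j+1})-f(z_j)\mid X^{jT}\big]\ge\mathbb 1_{z_j\le-2m}-C/m .$$
Since $f\le0$, the strong law for martingales shows that $\{j:z_j\le-2m\}$ has upper density at most $C/m$. Applying this to each residue class modulo $T$ proves the first bound.

For the second bound, note that $n\ge3$ by Theorems 1 and 3(II). We claim that from every nonconstant $X$, some choice of weights reaches rank two within $t$ layers, where $t$ comes from genericity. Set the queries to zero and take a nonconstant column $x$ of $X$. The activation multiplies any vector of one sign by a positive constant.

Suppose that some product of between $1$ and $t$ matrices $P_h$ maps $x$ to a vector $y$ with both signs. Using a shortest such product, we can produce the columns $\sigma(y)$ and $\sigma(-y)$, which are independent because $\alpha<1$. Otherwise we can produce, up to scale, the images of $x$ under any two products of length $t$. By genericity, two of these are independent. This proves the claim.

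Choose $\varepsilon$ so that the compact set $\{\mu\ge\varepsilon\}$ is visited with lower density at least $\frac12$. By the claim and compactness, each visit is followed within $t$ layers by $s_2\ge c$, with conditional probability at least $c$. The strong law for martingales, applied to each residue class modulo $t$, finishes the proof. ∎

### B.3 Proofs of Theorem 3 and Corollary 4

*(I)* Put $Y'=\mathcal A_1Y$. Then $\mathbb E[Y'Y'^\top]=\mathbb E\|gD\|^2\,\Phi(YY^\top)$. Jensen's inequality gives $\Lambda_d\le\Lambda_{\rm GP}-\frac12\mathbb E\log\zeta$, where $\zeta=\|gD\|^2/\mathbb E\|gD\|^2$. This is an average of $d$ independent variables, and $\zeta\ge\alpha^2\|g\|^2/d$. For $d\ge5$, Cauchy–Schwarz gives $-\mathbb E\log\zeta\le\mathbb E[(\zeta-1)^2/\zeta]\le C/d$. For smaller $d$ the expectation is finite.

For the lower bound, assume $\varrho>0$. The adjoint of $\Phi$ preserves the positive semidefinite cone, so it has an eigenvector $M\succeq0$ with eigenvalue $\varrho$. Take $Y$ with $\operatorname{tr}(MYY^\top)>0$. Let $p_i$ be the eigenvalues of $M^{1/2}\Phi(YY^\top)M^{1/2}$, normalised to sum to one. With independent copies $g_i$ of $g$,
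$$\operatorname{tr}(MY'Y'^\top)\overset{\rm law}=\varrho\,\operatorname{tr}(MYY^\top)\sum_ip_i\|g_iD\|^2 .\tag{3}$$
By concavity, the logarithm of the sum has mean at least $2\gamma_0$. Iterating gives $\Lambda_d\ge\Lambda_{\rm GP}$.

*(II)* Let $B$ be a real or complex random $d\times d$ matrix whose law is invariant under left multiplication by real orthogonal matrices. Averaging over that group gives
$$\mathbb E\log\|e_1^\top B\|=\mathbb E\log\|B\|_{\rm op}+O_d(1).\tag{4}$$
In particular, products of independent copies of $WD$ have exponent $\gamma_0$. If $H=1$, then $\mathcal A_1$ is the Kronecker product of $\tilde P_1$ and $WD$, and the claim follows.

In the diagonalisable case, $\mathcal A_1$ splits into blocks with the law of $(H^{-1}\sum_h\lambda_h^2)^{1/2}WD$, where the $\lambda_h$ are the eigenvalues on a common eigenvector. Each number $H^{-1}\sum_h\lambda_h^2$ is an eigenvalue of $\Phi$, so $\Lambda_d\le\Lambda_{\rm GP}$.

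*(III)* If $P_1$ is invertible, $\det\mathcal A_1$ is a nonzero polynomial in the entries of the $W^{1,h}D^1$. Apply Lemma 11(II). ∎

*Proof of Corollary 4.* Take a path $a,a',a''$ in the graph. Let $P_1$ be the permutation matrix exchanging $a$ and $a'$, and let the other heads exchange $a'$ and $a''$. These matrices act as reflections on the plane of mean-zero vectors supported on the three nodes. Their product is a rotation by $2\pi/3$, so $P_1y$ and $P_2y$ are independent for every nonzero $y$ in the plane.

For unit $Y$ with columns in this plane, $\Phi(YY^\top)$ thus has trace one. By compactness, its second eigenvalue is at least some $c>0$. Strict concavity in (3), with $M=I$ and $\varrho=1$, gives $\Lambda_d>0$. These permutation matrices are limits of softmax matrices on the mask, so Theorem 3(III) applies. ∎

### B.4 Auxiliary results

Below, $\xi=(\xi_i)$ denotes the vector of entries of the matrices $W^{\ell,h}D^\ell$ in a fixed finite number of layers.

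**Lemma 10 (Anti-concentration).** *Let $f$ be a polynomial of bounded degree, with $|f|\ge m$ at some point of a fixed bounded set. Then $\mathbb P(|f(\xi)|\le tm)\le Ct^c$ for all $t>0$, with $c,C$ independent of $f$.*

*Proof.* Condition on the $D^\ell$, and pass to the real or imaginary part. Equivalence of norms gives $\|f\|_{L^2}\ge cm$. For a real polynomial of degree $k$ in standard Gaussians, Carbery and Wright (2001) prove that $\mathbb P(|f|\le t\|f\|_{L^2})\le Ckt^{1/k}$. ∎

Consider tuples $M=(M_i)$ of real square matrices for which $A=\sum_i\xi_iM_i$ is almost surely invertible. Let $A_1,A_2,\dots$ be independent copies of $A$, with top Lyapunov exponent $\gamma(M)$. By Lemma 10 applied to $\det A$, the variables $\log\|A^{\pm1}\|$ have second moments that are locally bounded in $M$.

We use two facts from Furstenberg and Kifer (1983). First, the exponent of a block triangular product is the largest exponent of its diagonal blocks. Second, there is a largest invariant subspace $\mathcal S(M)$, possibly zero, on which the exponent is less than $\gamma(M)$. Every vector outside it grows almost surely at rate $\gamma(M)$.

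**Lemma 11.** *(I) If $\mathcal S(M)=0$, then $T^{-1}\inf_{\|y\|=1}\mathbb E\log\|A_T\cdots A_1y\|\to\gamma(M)$. (II) The function $\gamma$ is continuous.*

For compactly supported laws, continuity is due to Avila et al. (2023). Our laws are unbounded, so we give a direct proof. It adapts the idea of Ribet's (1976) lemma on non-split extensions. A similar rescaling appears in Barrientos (2026).

*Proof.* (I) Suppose that unit vectors $y_T$ violate the claim along a subsequence. Average the laws of their first $T$ directions and take a weak limit. This yields a stationary law $\nu$ with $\int\mathbb E\log\|Ay\|\,d\nu(y)<\gamma(M)$. By Birkhoff's theorem, some direction then grows at a smaller rate with positive probability, a contradiction.

(II) Upper semicontinuity follows from subadditivity. For lower semicontinuity, let $M_{(j)}\to M$. We may pass to subsequences, and we induct on $\dim\mathcal S(M)$. For fixed $T$, the quantity in (I) is a continuous lower bound for $\gamma$. This settles the case $\mathcal S(M)=0$.

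Otherwise, write all tuples in blocks along $\mathcal S\oplus\mathcal S^\perp$, where $\mathcal S=\mathcal S(M)$. Then
$$M^{21}=0,\qquad \gamma(M^{11})<\gamma(M^{22})=\gamma(M),\qquad \mathcal S(M^{22})=0,$$
the last by maximality of $\mathcal S$. The linear map $\partial Z=(M_i^{22}Z-ZM_i^{11})_i$ is injective. Indeed, if $\partial Z=0$, the range of $Z$ is invariant under $M^{22}$ with exponent at most $\gamma(M^{11})$, so it is zero.

Conjugating a tuple $M'$ by $\left(\begin{smallmatrix}I&0\\Z&I\end{smallmatrix}\right)$ turns its lower left block into
$$M'^{21}+M'^{22}Z-ZM'^{11}-ZM'^{12}Z .$$
By the implicit function theorem, conjugation with suitable $Z_j\to0$ makes $M_{(j)}^{21}$ orthogonal to the range of $\partial$. Put $\epsilon_j=\|M_{(j)}^{21}\|$, which tends to zero.

If $\epsilon_j=0$ along the subsequence, then $\gamma(M_{(j)})\ge\gamma(M_{(j)}^{22})$, and the first case applies to $M^{22}$. If $\epsilon_j>0$, conjugate by $\operatorname{diag}(I,\epsilon_jI)$. A subsequence then converges to
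$$M_*=\begin{pmatrix}M^{11}&0\\ B&M^{22}\end{pmatrix},\qquad\|B\|=1,\quad B\perp\operatorname{range}\partial .$$
We have $\gamma(M_*)=\gamma(M)$. Also $\mathcal S(M_*)\cap\mathcal S^\perp=0$, because $\mathcal S(M^{22})=0$. If $\dim\mathcal S(M_*)=\dim\mathcal S$, then $\mathcal S(M_*)$ is the graph of some $Z$ with $B+\partial Z=0$, which is impossible. So the dimension has dropped. Conjugation preserves exponents, and the induction hypothesis at $M_*$ completes the proof. ∎

**Lemma 12.** *If $H\ge2$, almost every bias is generic.*

*Proof.* Consider the affine space of tuples of matrices supported on the mask with row sums one. For fixed $t$, genericity is the non-vanishing of a polynomial on this space. Softmax is a submersion into it, so one example suffices.

Take a spanning tree, with a leaf $a$ whose neighbour is $i$. Consider the chain that moves each $u\ne a$ one step towards $a$ with probability $c_u$, and otherwise stays. Choose the $c_u\in(0,1)$ distinct. The eigenvalues are $1$ and the $1-c_u$. The left eigenvector for $1-c_u$ is nonzero exactly on the path from $u$ to $a$.

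Perturb this chain to a chain $P_1$ on the tree that uses each edge in both directions. Its eigenvalues remain distinct and positive, and its left eigenvectors remain nonzero at $a$. A chain on a tree is reversible, so its right eigenvectors $\psi$ also have $\psi_a\neq0$. The eigenvalue equation at the leaf then gives $\psi_i\ne\psi_a$ unless $\psi$ is constant.

Set $P_2=P_1+e_av^\top$, where $v=e_i-e_a$. Then $\tilde P_2-\tilde P_1=xv^\top$ with $x=\Pi e_a$. Both $x$ and $v$ have nonzero components in every eigendirection of $\tilde P_1$, so $v^\top\tilde P_1^mx\ne0$ for large $m$. For large $t$, the span of the products of length $t$ contains
$$\tilde P_1^{\,j}\,xv^\top\,\tilde P_1^{\,t-j-j'-2}\,xv^\top\,\tilde P_1^{\,j'},\qquad 0\le j,j'\le n-2 .$$
By Vandermonde's determinant, these span all operators on $\mathbf 1^\perp$. ∎

## C Supplementary Material of Section 4

### C.1 Proof of Theorem 5

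For $y\in\mathbb C^d$, let $\Gamma(y)$ be the $2\times2$ Gram matrix of $\operatorname{Re}y$ and $\operatorname{Im}y$. For a nonzero $2\times2$ matrix $\Gamma\succeq0$, define
$$U(\Gamma)=\log\operatorname{tr}(\Gamma^{1/2}),\qquad s(\Gamma)=\frac{2\sqrt{\det\Gamma}}{\operatorname{tr}\Gamma},\qquad q(\Gamma)=U(\Gamma)-\tfrac12\log\operatorname{tr}\Gamma .$$
Then $q=\frac12\log(1+s)$, so $s/4\le q\le s/2$. The point of $U$ is that a real layer raises its mean by exactly $\gamma_0$, whatever the state.

**Lemma 13.** *Let $\zeta_1,\dots,\zeta_d$ be independent $N(0,\Sigma)$ vectors in $\mathbb R^2$, with $\Sigma\ne0$. Let $\Gamma=\sum_jD_{jj}^2\zeta_j\zeta_j^\top$. There is $p_0>0$, depending only on $d$ and $\alpha$, such that*
$$\mathbb EU(\Gamma)=U(\Sigma)+\gamma_0,\qquad\mathbb Eq(\Gamma)\le q(\Sigma),\qquad\mathbb P\big(q(\Gamma)\le q(\Sigma)/2\big)\ge p_0 .$$

*Proof.* For $t_1,t_2\ge0$, Jensen's formula shows that the mean of $\log|t_1\cos\theta+\mathrm it_2\sin\theta|$ over the circle is $\log\frac{t_1+t_2}2$. Hence $\mathbb E\log\|\zeta\|=U(\Sigma)+c_0$ for $\zeta\sim N(0,\Sigma)$, where $c_0$ is absolute.

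Take $\zeta=\sum_jg_jD_{jj}\zeta_j$ with $g$ independent. Given $D$ and the $\zeta_j$, it is $N(0,\Gamma)$. Given $g$ and $D$, it is $N(0,\|gD\|^2\Sigma)$. Computing $\mathbb E\log\|\zeta\|$ in both ways proves the identity.

We may assume that $\Sigma=\operatorname{diag}(p_1,p_2)$, with $p_1\ge p_2$ and $p_1+p_2=1$. Write $\Gamma=\Sigma^{1/2}\mathsf W\Sigma^{1/2}$, where $\mathsf W$ is the matrix $\Gamma$ for $\Sigma=I$. Concavity gives $\mathbb E\log(p_1\mathsf W_{11}+p_2\mathsf W_{22})\ge2\gamma_0$, which proves the second claim. Finally, $s(\Gamma)\le2s(\Sigma)\sqrt{\mathsf W_{22}/\mathsf W_{11}}$. So we may take $p_0=\mathbb P(\mathsf W_{22}\le\mathsf W_{11}/64)$. ∎

**Reduction to one wave.** Constants may now depend on the periodic graph, the biases, $d$ and $\alpha$, but not on $N$. Put $k=2\pi/N$. The functions $(a,j)\mapsto z_ae^{\mathrm ikj}$ are orthogonal to $\mathbf 1$. Head $h$ acts on them through the $r\times r$ matrix
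$$\hat P_h(k)_{aa'}=\sum_jP_h\big((a,0),(a',j)\big)e^{\mathrm ikj}.$$
At $k=0$ this matrix is primitive. Its Perron eigenvalue continues to $1+\mathrm ikv(P_h)+O(k^2)$, and the same expansion holds for $\bar P$.

Multiply all the $\hat P_h(k)$ by one phase, chosen so that this eigenvalue of their average becomes positive. Call the resulting matrices $Q_h$, their average $\bar Q$, and the eigenvalue $\lambda=1+O(k^2)$. Let $\phi,\psi$ be its left and right eigenvectors, normalised so that $\phi^\top\psi=1$ and $\psi\to\mathbf 1$ as $k\to0$. Define
$$Z_0=\psi e_1^\top,\qquad Z_\ell=H^{-1/2}\sum_hQ_hZ_{\ell-1}W^{\ell,h}D^\ell,\qquad y_\ell=\phi^\top Z_\ell,\qquad\Gamma_\ell=\Gamma(y_\ell).$$
Given $Z_\ell$, the matrix $\Gamma_{\ell+1}$ is distributed as in Lemma 13, with
$$\Sigma_\ell=\frac1H\sum_h\Gamma(\phi^\top Q_hZ_\ell)\succeq\Gamma(\phi^\top\bar QZ_\ell)=\lambda^2\Gamma_\ell .$$
The inequality holds because $y\mapsto x^\top\Gamma(y)x$ is convex for each $x\in\mathbb R^2$. In particular, $y_\ell\ne0$ almost surely. The gain $\Delta_\ell=U(\Sigma_\ell)-U(\lambda^2\Gamma_\ell)$ satisfies
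$$\Delta_\ell\ge0,\qquad q(\Sigma_\ell)\le q(\Gamma_\ell)+\Delta_\ell,\qquad \mathbb E[U(\Gamma_{\ell+1})\mid Z_\ell]=U(\Gamma_\ell)+\gamma_0+\log\lambda+\Delta_\ell .\tag{5}$$
Put $\mathsf A_L=\sum_{\ell<L}\mathbb E\Delta_\ell$. Since $\|y_L\|\le C\|\mathcal A_L\cdots\mathcal A_1\|_{\rm op}$, we obtain
$$\Lambda_d\ge\log\lambda+\limsup_L\mathsf A_L/L .\tag{6}$$

**Complex states force a gain.** For $\delta>0$, let $f(x)=\delta\log(1+x/\delta)$. On $[0,\infty)$ it is increasing, concave and $1$-Lipschitz. If $x_0\ge\delta$ and $x\le x_0/2$, then $f(x)$ lies at least $\delta/32$ below the tangent at $x_0$. Lemma 13 and (5) therefore give
$$\mathbb Ef(q(\Gamma_{\ell+1}))\le\mathbb Ef(q(\Gamma_\ell))+\mathbb E\Delta_\ell-\frac{p_0\delta}{32}\,\mathbb P\big(q(\Sigma_\ell)\ge\delta\big).$$
Since $q(\Gamma_0)=0$, summing yields
$$\sum_{\ell<L}\mathbb P\big(q(\Sigma_\ell)\ge\delta\big)\le\frac{32}{p_0\delta}\,\mathsf A_L .\tag{7}$$

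**Unequal drifts force complex states.** Label the heads so that $v(P_1)\ne v(\bar P)$, and put $T=2r$.

**Lemma 14.** *There is $c_1>0$ such that, with $\delta=c_1k$, for all small $k$ and all $\ell$,*
$$\sum_{j<T}\mathbb E[\Delta_{\ell+j}\mid Z_\ell]+4\,\mathbb P\big(q(\Sigma_{\ell+T-1})\ge\delta\mid Z_\ell\big)\ge1 .$$

*Proof.* Multiplying $Z_\ell$ by a nonzero complex number changes neither term. So assume that an entry of $y_\ell$ of largest modulus equals $1$. Let $z$ be the corresponding column of $Z_\ell$, so that $\phi^\top z=1$.

A *word* is a product $Q_w$ of at most $T$ of the matrices $Q_h$, possibly empty. Let $m\geq1$ be the maximum of $|\phi^\top Q_wz'|$ over all words and all columns $z'$ of $Z_\ell$.

The vector $y_{\ell+T}$ is a polynomial in the entries $\xi$ of the next $T$ layers, with coefficients $O(m)$. For any column $z'$ and any two words, some $\xi$ in a fixed bounded set gives
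$$y_{\ell+T}=(\phi^\top Q_wz',\ \phi^\top Q_{w'}z',\ 0,\dots,0).\tag{8}$$
Indeed, the first layer can copy $z'$ into two columns, and diagonal weights then act on these columns separately. Shorter words are padded on the left by $\bar Q/\lambda$, which fixes $\phi^\top$.

By (8) and Lemma 10, $\mathbb E[U(\Gamma_{\ell+T})\mid Z_\ell]\ge\log m-C$, whereas $U(\Gamma_\ell)\le C$. By (5), the sum in the lemma is at least $1$ as soon as $m$ exceeds a constant $m_0$.

Now suppose that $m\le m_0$. Let $\chi(x)=\sum_{j\le r}\chi_jx^j$ be the characteristic polynomial of $Q_1$. Its coefficients have imaginary parts $O(k)$. It has the root $1+\mathrm ik(v(P_1)-v(\bar P))+O(k^2)$, and the complementary factor at $x=1$ tends to a nonzero real number. Hence $|\operatorname{Im}\chi(1)|\ge ck$.

Divide the characteristic polynomial of $\bar Q$ by $x-\lambda$, and normalise the quotient $\mathsf p_k$ so that $\mathsf p_k(\lambda)=1$. Then $\mathsf p_k(\bar Q)=\psi\phi^\top$, and $\mathsf p_k$ tends to a real polynomial $\mathsf p_0$. Put
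$$x_j=\phi^\top Q_1^j\,\mathsf p_0(\bar Q)\,z,\qquad 0\le j\le r .$$
Since $m\le m_0$, we have $x_j=\phi^\top Q_1^j\psi+o(1)=1+o(1)$, uniformly in $Z_\ell$. The Cayley–Hamilton theorem gives $\sum_j\chi_jx_j=0$. Taking imaginary parts,
$$\sum_j\operatorname{Re}\chi_j\,\operatorname{Im}x_j=-\operatorname{Im}\chi(1)+o(k).$$
So some $|\operatorname{Im}x_j|$ is at least $ck$. Each $x_j$ is a real combination, with bounded coefficients, of the numbers $\phi^\top Q_wz$. Hence $|\operatorname{Im}\phi^\top Q_wz|\ge ck$ for some word.

Let $y^{(1)},y^{(2)}$ be the first two entries of $y_{\ell+T}$. Apply (8) with this word and the empty word. It shows that the polynomial $\operatorname{Im}(y^{(1)}\overline{y^{(2)}})$ has modulus at least $ck$ at a bounded point. By Cauchy–Binet, its modulus is always at most $\sqrt{\det\Gamma_{\ell+T}}$. Moreover, $\mathbb E[\operatorname{tr}\Gamma_{\ell+T}\mid Z_\ell]\le C$.

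Lemma 10 and Markov's inequality now give $c_1>0$ with $\mathbb P(q(\Gamma_{\ell+T})\ge4c_1k\mid Z_\ell)\ge\frac12$. When $q(\Sigma_{\ell+T-1})<\delta$, this event has conditional probability at most $\frac14$, by Lemma 13. Therefore $\mathbb P(q(\Sigma_{\ell+T-1})\ge\delta\mid Z_\ell)\ge\frac14$. ∎

Take expectations in Lemma 14, sum over $\ell\le L-T$, and use (7). This gives
$$L-T\le\Big(T+\frac{128}{p_0c_1k}\Big)\mathsf A_L .$$
By (6), $\Lambda_d\ge ck-Ck^2$, which proves Theorem 5. ∎

### C.2 Proof of Corollary 6

Put $\omega_h(j)=e^{b^h(j)}$. Each $P_h$ is the row normalisation of symmetric shift-invariant weights. The terms in its drift cancel in pairs, so $v(P_h)=0$. The drift $v(\bar P)$ is a rational function of the $\omega_h(j)$. It remains continuous as the weights at distances $j\ge2$ tend to zero. We show that it is not identically zero.

Take $\omega_h(0)=1$ for all $h$. Let $\omega_1(1)=x$ and $\omega_1(2)=\epsilon$. Let $\omega_h(1)=y\ne x$ for $h\ge2$, where $x,y>0$, and set all other weights to zero. Then $\bar P$ moves from $u$ to each node at distance $j\in\{1,2\}$ with a probability $c_j(u)$. At $\epsilon=0$, its stationary measure is proportional to $1/c_1(u)$. Moreover,
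$$\frac{c_2(u)}{c_1(u)}=\epsilon J(\deg u)+O(\epsilon^2),\qquad J(t)=\frac{1+yt}{x+(H-1)y+Hxyt}.$$
Give each leaf the position of its node on the ring. Changing the position coordinate in this way only multiplies the drift by a positive constant. The mean displacement vanishes at leaves. At a ring node $u$, it is $c_2(u)$ times the number of leaves at the next node minus the number at the previous node. For degrees $2,3,4$, this difference is $-1,2,-1$. Hence
$$v(\bar P)=-c\,\epsilon\,\big(J(2)-2J(3)+J(4)\big)+O(\epsilon^2).$$
Since $x\ne y$, the function $J$ is strictly convex or strictly concave on $(0,\infty)$. Thus $v(\bar P)\ne0$ for almost every table.

Finally, for each $N$, $\det P_1$ is analytic in the table and tends to $1$ as $b^1(0)\to\infty$. So for almost every table, $P_1$ is invertible for all $N$. The same argument applies to relative-position tables. Theorems 5, 3(III) and 2(II) complete the proof. ∎

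### C.3 Proof of Theorem 7

**Fourier modes.** The heads are circulant, with eigenvalues $\lambda_h(k)$ at the frequencies $k\in\frac{2\pi}N\mathbb Z$. Opposite frequencies are complex conjugate. So $\Lambda_d$ is the maximum of $\Lambda(k)$ over these frequencies in $(0,\pi]$, where $\Lambda(k)+\gamma_0$ is the exponent of
$$z\mapsto z'=H^{-1/2}\sum_h\lambda_h(k)\,zW^hD,\qquad z\in\mathbb C^d .$$
By (4), it can be computed from a single starting vector. Put
$$A=\frac1H\sum_h|\lambda_h(k)|^2,\qquad\tau=\frac1{AH}\Big|\sum_h\lambda_h(k)^2\Big| .$$
Each step law charges both $0$ and $1$, so $A\le1-ck^2$ on $(0,\pi]$. Modes with $A=0$ can be ignored. The expansion $\lambda_h(k)=\exp(\mathrm ikv_h-k^2w_h/2+O(k^3))$ gives
$$A=1-V_{\rm w}k^2+O(k^3),\qquad\tau^2=1-4V_{\rm b}k^2+O(k^3).\tag{9}$$

**A Markov chain on $[0,1]$.** Let $y=s(\Gamma(z))^2=1-|\sum_jz_j^2|^2/\|z\|^4$. Before multiplication by $D$, the entries of $z'$ are independent planar Gaussians. Their covariance $\Sigma$ has trace $A\|z\|^2$ and satisfies $1-s(\Sigma)^2=\tau^2(1-y)=:\rho^2$.

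In the eigenbasis of $\Sigma$, write the matrix $\mathsf W$ of Lemma 13 as $\omega\left(\begin{smallmatrix}1+\eta_1&\eta_2\\\eta_2&1-\eta_1\end{smallmatrix}\right)$. Computing the trace and determinant of $\Sigma^{1/2}\mathsf W\Sigma^{1/2}$ gives
$$y'=(1-\rho^2)\frac{1-|\eta|^2}{(1+\rho\eta_1)^2},\qquad \mathbb E\log\frac{\|z'\|}{\|z\|}=\gamma_0+\frac12\log A+\frac12\,\mathbb E\log\frac{1+\rho\eta_1}{1+\eta_1}.\tag{10}$$
Thus $y$ is a Feller chain on $[0,1]$. A weak limit of its time-averaged laws is a stationary law $\nu_{d,k}$. The number $\Lambda(k)+\gamma_0$ is the $\nu_{d,k}$-average of the second expression in (10).

The vector $\eta$ is rotation invariant, and $\eta_1=(\mathsf W_{11}-\mathsf W_{22})/(\mathsf W_{11}+\mathsf W_{22})$ is a ratio of sums of independent variables. As $d\to\infty$, we have $d\,\mathbb E\eta_1^2\to\mathbb ED_{11}^4/(\mathbb ED_{11}^2)^2=\kappa$, and $\mathbb E|\eta|^j=O(d^{-j/2})$ for each $j$.

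Also, $1+\eta_1$ is at least $2\alpha^2$ times a $\mathrm{Beta}(d/2,d/2)$ variable. The last logarithm in (10) therefore has bounded second moment, and the event $|\eta|>\frac12$ contributes $o(1/d)$. Taylor expansion gives, uniformly in $k$,
$$\Lambda(k)=\frac12\log A+\frac{\kappa}{4d}\Big(\int(1-\rho^2)\,d\nu_{d,k}+o(1)\Big).\tag{11}$$

**The scaling limit.** Let $d\to\infty$ and $k\to0$ with $2k\sqrt{V_{\rm b}d/\kappa}\to u\in(0,\infty)$. By (9) and (10), for smooth $f$ and uniformly on $[0,1]$,
$$\frac d\kappa\,\mathbb E\big[f(y')-f(y)\mid y\big]\to\mathsf a(y)f''(y)+\mathsf b(y)f'(y),$$
where
$$\mathsf a(y)=2y^2(1-y),\qquad\mathsf b(y)=y(1-3y)+u^2(1-y).$$
Any weak limit $\nu$ of $\nu_{d,k}$ thus satisfies $\int(\mathsf af''+\mathsf bf')\,d\nu=0$. On $(0,1)$ this says that $(\mathsf a\nu)'=\mathsf b\nu$ in the sense of distributions. So $\nu$ has a density there, proportional to $y^{-3/2}e^{-u^2/(2y)}$.

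The product of $\mathsf a$ and this density vanishes at both endpoints. Integration by parts leaves
$$\nu\{0\}\,u^2f'(0)-2\,\nu\{1\}f'(1)=0\quad\text{for all smooth }f,$$
so $\nu$ has no atoms. Substituting $y=t^{-2}$ and integrating by parts,
$$\int y\,d\nu=\frac{\int_1^\infty t^{-2}e^{-u^2t^2/2}\,dt}{\int_1^\infty e^{-u^2t^2/2}\,dt}=\frac{u^2}{\Theta(u)}-u^2 .$$
Together with (9) and (11), this gives
$$\frac{4d}{\kappa}\Lambda(k)\to F(u)=u^2\Big(\frac1{\Theta(u)}-1-\frac{V_{\rm w}}{2V_{\rm b}}\Big).\tag{12}$$
The sequence was arbitrary, so the convergence is uniform for $u$ in compact subsets of $(0,\infty)$. The function $F$ is positive on $(0,u_*)$ and negative on $(u_*,\infty)$.

**The threshold.** The available values of $u$ are multiples of $u_1=u_*\sqrt{d/d_c}$.

If $d\ge(1+\varepsilon)d_c$, all of them are at least $\sqrt{1+\varepsilon}\,u_*$. By (11), $\Lambda(k)\le-ck^2+C/d$, which is negative once $u$ exceeds a constant. The remaining modes are negative for large $N$ by (12).

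If $d\le(1-\varepsilon)d_c$, some multiple of $u_1$ lies in $[u'/2,u']$, where $u'=\sqrt{1-\varepsilon}\,u_*$. For $d\ge d_0(\varepsilon)$, the corresponding frequency lies in $(0,\pi]$, and its exponent is positive by (12). The finitely many widths $2\le d<d_0(\varepsilon)$ are covered by Theorem 5. ∎
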